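# The Price of Not Tuning Informed MCMC Samplers on Discrete Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

Informed Metropolis–Hastings algorithms on discrete spaces can have dimension-free relaxation times when their proposal weights are clipped at thresholds suited to the target. We ask how much is lost by not tuning the thresholds at all. Let $M$ be the maximum neighborhood size, and let $T$ be the relaxation time of the best clipped sampler with lower threshold $M$. We construct a single sampler whose relaxation time is $O(T\log(2+T))$ on every target, with a constant that does not depend on the dimension. No local rule does better in general, and no dimension-free guarantee is possible against lower thresholds $M^a$ with $0<a<1$. Against all proposals that favor more probable neighbors, the optimal loss factor is the harmonic number $H_M$, up to an additive error of $2$. We also give targets on which our sampler has bounded relaxation time while every weighting function needs time of order $M$.

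*Keywords:* Dirichlet form; Finite Markov chains; Informed Metropolis–Hastings; Oracle inequality; Rank-based proposals; Relaxation time

## 1 Introduction

### 1.1 Tuning of informed MCMC algorithms

An informed Metropolis–Hastings (MH) algorithm for a distribution $\pi$ on a finite graph proposes a neighbor $y$ of the current state $x$ with probability proportional to $h(\pi(y)/\pi(x))$. Zanella (2020) introduced this scheme. He showed that the functions satisfying $h(u)=uh(1/u)$ form an asymptotically optimal class in the ordering of Peskun (1973), provided that the normalizing constant of the proposal changes little between neighbors. This proviso often fails in model selection, where posterior ratios can be exponential in the sample size.

Zhou et al. (2022) dealt with such ratios in variable selection by bounding the weights. Chang and Zhou (2024) extended the idea to general spaces, taking $h(u)$ to be $u$ clipped to an interval $[\ell,L]$. Suppose that each state has at most $M$ neighbors, and that each state other than the mode has a neighbor at least $R$ times as probable. They proved that the relaxation time is dimension-free when $\ell=M$ and $(1+\xi)M^2\le L\le R$ for a fixed $\xi>0$.

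Outside such unimodal settings the right thresholds are not known, and the simulations of Chang and Zhou show that they matter. In variable selection with $p$ variables, the choice $\ell=p$, $L=p^3$ succeeded in all 100 replicates, and the unclipped sampler in none. In community detection from a poor initial state, the same choice never succeeded, whereas $\ell=1/p$ succeeded 49 times.

One response is to learn $h$ during the run (Sansone, 2022). On continuous spaces, Livingstone and Zanella (2022) and Grazzi et al. (2026) study samplers whose spectral gaps deteriorate only polynomially as the step size moves away from a good value. We ask for a guarantee with no such dependence on a mismatch:

> Is there one informed sampler that, on every target, is nearly as fast as the sampler whose thresholds are best for that target?

We have not found this question in the literature.

### 1.2 Main contributions of this work

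We construct such a sampler, $P_\star$. It mixes the uniform proposal, the unclipped proposal, and two proposals that use only the ranks of the neighbors. If any clipped sampler with $\ell=M$ has relaxation time $T$, then $P_\star$ has relaxation time at most $40T\{1+\log(12T)\}$. In particular, $P_\star$ is dimension-free whenever some choice of $L$ is. Nothing is assumed about the target, and the comparison extends to the asymptotic variance of every function.

We then determine the best possible guarantee against several classes of competitors, as listed in Table 1. The lower bounds hold for every rule that builds a reversible chain from the values of $\pi$ within a bounded distance of the current state. They give a new meaning to the choice $\ell=M$ of Chang and Zhou: a dimension-free guarantee exists at this threshold and fails at polynomially smaller ones.

**Table 1.** Relaxation time attainable without tuning when a competitor has relaxation time $T$. Here $H_M=\sum_{r\le M}1/r$.

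| Competitor | Upper bound | Lower bound for local rules |
|---|---|---|
| Clipped, $\ell=M$ | Thm 1: $O(T\log(2+T))$ | Thm 4(a): $\Omega(T\log T)$ |
| Clipped, $\ell=M^a$, $0<a<1$ | Thm 3: $O(T\log M)$ | Thm 4(b): $\Omega(\log M)$ with $T=O(1)$ |
| Monotone and flat up to $M$ | Thm 2: $O(T\psi(T))$ if $\sum_j1/\psi(2^j)<\infty$ | Thm 5: the condition on $\psi$ is necessary |
| Monotone | Thm 3: $H_MT$ | Thm 6: $(H_M-2)T$ |

Finally, $P_\star$ can be much better than the family it competes with. On some targets it is faster by a factor of order $M$ than the informed sampler with any weighting function.

Several ingredients are borrowed. Selection by rank is common in stochastic optimization (Baker, 1985; Boettcher and Percus, 2001), and the uniform component is a defensive mixture in the sense of Hesterberg (1995). The factor $H_M$ comes from the fact that the $r$-th largest entry of a probability vector is at most $1/r$, which underlies universal coding (Wyner, 1972; Elias, 1975). The bound $T\log T$ has an analogue for restarts of Las Vegas algorithms (Luby et al., 1993).

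The main new step is to replace $\log M$ by $\log T$. The comparison method of Diaconis and Saloff-Coste (1993) would route each edge of the competitor along a path joining its endpoints. We instead send part of the flow to different endpoints, and absorb the error using the competitor's own spectral gap.

### 1.3 Organization of the paper

Section 2 motivates the sampler and Section 3 defines it. Section 4 contains the upper bounds, Section 5 treats their optimality, and Section 6 discusses their scope. The appendix contains the longer proofs.

## 2 Working example: variable selection

**Example 1.** Chang and Zhou (2024, Examples 3–5) consider a regression with three variables and single-flip moves. Relative to the empty model $\delta_0$, its neighbors have log-posterior probabilities $63.98$, $-2.76$ and $90.46$. The best of them, $\delta_1$, has a neighbor at $148.95$.

With $h(u)=u$, the move from $\delta_0$ to $\delta_1$ is almost always proposed. Its acceptance probability is about $4\times10^{-26}$, because the reverse proposal is so unlikely. Clipping repairs this, and so does averaging the proposal with the uniform one. The forward probability is then about $2/3$, the reverse probability is at least $1/6$, and the move is always accepted.

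Averaging does not reproduce every benefit of clipping. Suppose a model has two very good neighbors and $M-2$ poor ones, the first being far better than the second, and suppose the second leads to another mode. The averaged proposal gives the second neighbor probability about $1/(2M)$. Clipping at its posterior ratio gives it about $1/2$. That ratio varies from target to target, but its rank is always $2$. This suggests reserving a fixed proposal probability for each rank.

## 3 Theoretical setup and the tuning-free sampler

### 3.1 Notation

Let $(\mathcal X,\mathcal N)$ be a finite connected undirected graph with at least two states and no loops. Write $d(x)=|\mathcal N(x)|$ and $M=\max_xd(x)$. A *target* is such a graph together with a positive distribution $\pi$ on $\mathcal X$. A *sampler* is a $\pi$-reversible transition matrix $P$ that moves only between neighbors. Its flow, Dirichlet form and relaxation time are

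$$
Q_P(x,y)=\pi(x)P(x,y),\qquad 
\mathcal E_P(f)=\sum_{\{x,y\}}Q_P(x,y)\,(f(x)-f(y))^2,\qquad 
T(P)=\sup_{f}\frac{\operatorname{Var}_\pi(f)}{\mathcal E_P(f)} .
$$

The sum runs over edges and the supremum over nonconstant $f$. Thus $T(P)=1/(1-\lambda_2)\ge1/2$, where $\lambda_2$ is the second largest eigenvalue. The lazy chain $P^{\rm lazy}=(I+P)/2$ has inverse spectral gap $2T(P)$.

We write $\mathcal E_P\le C\mathcal E_{P'}$ if this inequality holds for every $f$. It implies $T(P')\le CT(P)$. The asymptotic variance $\sigma_P^2(f)$ satisfies

$$\sigma_P^2(f)+\operatorname{Var}_\pi(f)=2\sup_g\{2\operatorname{Cov}_\pi(f,g)-\mathcal E_P(g)\}.$$

Hence the comparison also gives $\sigma_{P'}^2(f)+\operatorname{Var}_\pi(f)\le C\{\sigma_P^2(f)+\operatorname{Var}_\pi(f)\}$, as in Caracciolo et al. (1990).

### 3.2 Classes of informed samplers

A *proposal* assigns numbers $K(x,y)\ge0$, of total at most $1$, to the neighbors $y$ of each state $x$. Any remaining mass stays at $x$. The MH sampler with proposal $K$ has flow

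$$Q(x,y)=\min\{\pi(x)K(x,y),\ \pi(y)K(y,x)\}.\tag{1}$$

For $h:(0,\infty)\to(0,\infty)$, let $P_h$ be the MH sampler with proposal

$$K_h(x,y)=\frac{h(\pi(y)/\pi(x))}{\sum_{z\in\mathcal N(x)}h(\pi(z)/\pi(x))}.$$

Write $P_{\ell,L}$ for the case $h(u)=\min\{L,\max\{\ell,u\}\}$, where $\ell<L$.

A proposal is *monotone* if $K(x,y)\le K(x,z)$ whenever $y,z\in\mathcal N(x)$ and $\pi(y)\le\pi(z)$. It is *flat up to $\ell$* if $K(x,y)\le1/d(x)$ whenever $\pi(y)\le\ell\pi(x)$. Let $\mathcal P$ be the class of samplers satisfying $P(x,y)\le K(x,y)$ on edges for some monotone $K$. Let $\mathcal P_\ell$ be the subclass for which $K$ can also be taken flat up to $\ell$.

If $h$ is nondecreasing, then $P_h\in\mathcal P$. If $h$ is also constant on $(0,\ell]$, then $P_h\in\mathcal P_\ell$; in particular $P_{\ell,L}\in\mathcal P_\ell$. Both classes allow a different weighting function at every state.

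### 3.3 The tuning-free sampler

List the neighbors of $x$ in decreasing order of $\pi$, breaking ties by a fixed order on $\mathcal X$. Let $r_x(y)\in\{1,\dots,d(x)\}$ be the position of $y$. A monotone proposal gives each of the first $r_x(y)$ neighbors at least as much mass as $y$. Therefore

$$P(x,y)\le 1/r_x(y)\qquad\text{for every }P\in\mathcal P.\tag{2}$$

Fix a positive nondecreasing function $\phi$ with $\sum_{r\ge1}1/(r\phi(r))\le1$. Unless stated otherwise we take $\phi(r)=2(1+\log_2r)^2$; summing over dyadic blocks shows that it qualifies. Define

$$
K_\star(x,y)=\frac14\left\{\frac1{d(x)}+\frac{\pi(y)}{\pi(\mathcal N(x))}+\frac1{H_{d(x)}\,r_x(y)}+\frac1{r_x(y)\,\phi(r_x(y))}\right\}.\tag{3}
$$

Let $P_\star$ be the MH sampler with proposal $K_\star$, and denote its flow and Dirichlet form by $Q_\star$ and $\mathcal E_\star$. The acceptance ratio uses the whole mixture (3). An iteration evaluates $\pi$ on the neighborhoods of the current and proposed states, just as an iteration of $P_h$ does.

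## 4 Dimension-free comparison with tuned samplers

### 4.1 Comparison via rerouting

Suppose the posterior ratios at a state are large and well separated. Then for each $r$, some value of $L$ gives the neighbor of rank $r$ probability close to $1/r$. A single proposal compared edge by edge with all clipped proposals must therefore lose a factor of about $H_M$. The next lemma allows some edges to be left out of the comparison.

**Lemma 1.** Let $P,P'$ be samplers with $T=T(P)<\infty$, and let $\alpha>0$. Let $F,G$ be nonnegative functions of ordered pairs of neighbors $(x,y)$ that vanish unless $\pi(x)<\pi(y)$. Suppose that

(i) $Q_P(x,y)\le\alpha Q_{P'}(x,y)+F(x,y)$ and $G(x,y)\le\alpha Q_{P'}(x,y)$ whenever $\pi(x)\le\pi(y)$;

(ii) $\sum_yF(x,y)\le\sum_yG(x,y)$ for every $x$;

(iii) $F(x,y)$ and $G(x,y)$ are at most $\pi(y)/(12TM)$.

Then $\mathcal E_P\le10\alpha\,\mathcal E_{P'}$.

*Proof.* See Appendix A. ∎

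Here $F$ is the flow that $P'$ fails to match, and $G$ is a substitute flow with the same origins. Their destinations may be unrelated. By (iii), each destination receives little of either flow relative to its own mass.

### 4.2 Clipped samplers

**Theorem 1.** For any target and any $1\le\ell<L$, let $T=T(P_{\ell,L})$ and $k=12TM/\ell$. Let $\Lambda$ be the largest value of $H_{d(x)}$ over states with $d(x)<k$, with $\Lambda=1$ if there are none. Then

$$\mathcal E_{P_{\ell,L}}\le40\Lambda\,\mathcal E_\star .$$

In particular, if $\ell\ge M$, then

$$T(P_\star)\le40\,T\,\{1+\log(12T)\},$$

and if in addition every state has at least $12T$ neighbors, then $T(P_\star)\le40T$.

*Proof.* See Appendix A. ∎

**Remark 1.** The sampler $P_\star$ does not depend on $\ell$, $L$ or $T$, so the bound may be minimized over the thresholds. When every degree is at least $k$, the proof uses only the first two terms of (3). In that case the averaged proposal of Example 1 is already within a constant factor of the clipped sampler.

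### 4.3 General monotone samplers

A dimension-free comparison remains possible when the competitor may choose its weights freely above the lower threshold, subject only to monotonicity.

**Theorem 2.** For any target, any $\ell\ge1$ and any $P\in\mathcal P_\ell$ with $T=T(P)<\infty$,

$$\mathcal E_P\le40\,\phi(\lceil12TM/\ell\rceil)\,\mathcal E_\star .$$

In particular, $T(P_\star)=O(T\log^2(2+T))$ for $P\in\mathcal P_M$.

*Proof.* See Appendix A. ∎

Without flatness we use the edge-by-edge bound. Let $P_{\rm harm}$ be the MH sampler with proposal $1/(H_{d(x)}r_x(y))$.

**Theorem 3.** For any target and any $P\in\mathcal P$, we have $Q_P\le H_MQ_{P_{\rm harm}}\le4H_MQ_\star$ on every edge. Hence $T(P_{\rm harm})\le H_MT(P)$ and $T(P_\star)\le4H_MT(P)$.

*Proof.* Reversibility and (2) give $Q_P(x,y)\le\min\{\pi(x)/r_x(y),\ \pi(y)/r_y(x)\}$. Compare this with (1) and (3). ∎

### 4.4 Application to variable selection and unimodal targets

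**Corollary 1.** Consider variable selection with $p$ variables, either on $\{0,1\}^p$ with single flips, or on the models of size at most $s_0$, $1\le s_0\le p$, with add-delete-swap moves. For any positive posterior and any $L>\ell\ge M$ such that $T(P_{\ell,L})\le p/12$, we have $\mathcal E_{P_{\ell,L}}\le40\,\mathcal E_\star$.

*Proof.* In the restricted space, a model of size $s_0$ has $s_0+s_0(p-s_0)\ge p$ neighbors. In all other cases the $p$ single flips are available. Apply Theorem 1. ∎

The corollary needs no further condition on the design, the signal or the prior.

Chang and Zhou (2024, Theorem 3) also bound the total variation mixing time $\tau(P_{M,L}^{\rm lazy},\epsilon)$ by a multiple of $\log(1/\pi_{\min})/\log(L/M)$, where $\pi_{\min}=\min_x\pi(x)$. They assume $M^2<L\le R$ and an upper bound on $\log(1/\pi_{\min})$. This drift bound does not pass through a comparison of Dirichlet forms, so we verify it for $P_\star$ directly.

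**Proposition 1.** Suppose every state except one, $x^*$, has a neighbor at least $R$ times as probable, where $R\ge e^2M$. Then for $\epsilon\in(0,1/2)$,

$$\tau(P_\star^{\rm lazy},\epsilon)\le256\left\{\frac{\log(1/\pi_{\min})}{\log(R/M)}+\log\frac4\epsilon\right\}.$$

*Proof.* See Appendix A. ∎

Thus $P_\star$ attains the order given by the best admissible threshold $L=R$, without knowledge of $R$ and without a condition on $\pi_{\min}$.

## 5 Optimality of the bounds

### 5.1 Lower bounds for local rules

A *local rule of range $s\ge1$* assigns to every target a sampler $P'$ whose row $P'(x,\cdot)$ depends on $\pi$ only through the ratios $\pi(z)/\pi(x)$ for $z$ within distance $s$ of $x$. The rule may use the whole graph, and it need not be monotone or of MH form. The samplers $P_\star$ and $P_{\rm harm}$ have range $2$, as does $P_h$ for any $h$ chosen from the graph alone.

The first result shows that both $T$ and $M/\ell$ must appear in the logarithmic factor of Theorem 1.

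**Theorem 4.** Fix a local rule of range $s$ and put $C_s=128(2s+1)^2$. Let $J\ge1$ be an integer and let $M$ be a multiple of $2\cdot4^J$.

(a) There are a target with maximum degree $M$ and a threshold $L$ such that

$$2^J\le T(P_{M,L})\le C_s4^J,\qquad T(P')\ge\frac{J}{C_s}\,T(P_{M,L}).$$

(b) If $4^J\le\ell<M/(2\cdot4^J)$, there are a target with maximum degree $M$ and a threshold $L$ such that

$$T(P_{\ell,L})\le C_s,\qquad T(P')\ge J/4 .$$

*Proof.* See Appendix B. ∎

**Remark 2.** In (a), $J$ has the order of $\log T$, and $M$ may be arbitrarily large compared with $T$. In (b), let $M$ be a power of two and $\ell=M^a$ with $0<a<1$. Then $J$ can be of order $\log M$, so the tuned sampler is dimension-free and the local rule is not.

For the class $\mathcal P_M$, the attainable guarantees can be described exactly.

**Theorem 5.** Let $\psi:(0,\infty)\to[1,\infty)$ be nondecreasing. The following are equivalent.

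(i) There are a local rule and a constant $C$ such that $T(P')\le C\,T(P)\,\psi(T(P))$ for every target and every irreducible $P\in\mathcal P_M$.

(ii) $\sum_{j\ge1}1/\psi(2^j)<\infty$.

*Proof.* See Appendix B. ∎

So $T\log^{1+\xi}T$ is attainable against $\mathcal P_M$ for every $\xi>0$. The rate $T\log T$ is attainable against its clipped members but not against the whole class.

The next result shows that the constant in Theorem 3 is asymptotically sharp, even against thresholds in the range recommended by Chang and Zhou.

**Theorem 6.** For every local rule and every $M\ge2$, there are a target with maximum degree $M$ and a threshold $L>M^2$ such that $T(P')\ge(H_M-2)\,T(P_{M,L})$.

*Proof.* See Appendix C. ∎

### 5.2 A target on which no weighting function helps

**Theorem 7.** For every $M\ge3$ there is a target with maximum degree $M$ on which $T(P_\star)\le256$, while $T(P_h)\ge(M-1)/2$ for every $h:(0,\infty)\to(0,\infty)$.

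*Proof.* See Appendix C. ∎

**Remark 3.** This separation has the largest possible order. Any sampler has flow at most $\min\{\pi(x),\pi(y)\}$, which is at most $M$ times the flow of $P_h$ with constant $h$.

## 6 Discussion and concluding remarks

Once the lower threshold is set at $M$, tuning the upper threshold improves on $P_\star$ by at most a factor logarithmic in the relaxation time. When all neighborhoods are large compared with that time, the factor is a constant. The constants are not optimized, and we have not compared the samplers numerically.

The lower bounds use purpose-built graphs and concern reversible chains defined by local rules. They do not cover adaptive algorithms, which can collect information about distant states. Our upper bounds compare relaxation times and asymptotic variances on all targets. For total variation mixing times we have matched the drift bound only in the unimodal case.

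# Appendix

## A Proofs for the upper bounds

**Proof of Lemma 1.** Assume $\pi(f)=0$ and let $V=\operatorname{Var}_\pi(f)$. Sums below run over ordered pairs of neighbors. By (iii) and $d(y)\le M$, both $\sum F(x,y)f(y)^2$ and $\sum G(x,y)f(y)^2$ are at most $V/(12T)$. Using (ii) in the second step,

$$
\begin{aligned}
\sum F(x,y)(f(x)-f(y))^2&\le2\sum F(x,y)f(x)^2+\frac V{6T}\\
&\le2\sum G(x,y)f(x)^2+\frac V{6T}\\
&\le4\sum G(x,y)(f(x)-f(y))^2+\frac V{2T}.
\end{aligned}
$$

The function $G$ is nonzero on at most one orientation of each edge. Hence (i) gives $\mathcal E_P(f)\le5\alpha\,\mathcal E_{P'}(f)+V/(2T)$. The result follows from $V\le T\mathcal E_P(f)$. ∎

The proofs of Theorems 1 and 2 share the following observations. Let $P\in\mathcal P_\ell$ with $\ell\ge1$, let $\alpha\ge4$, and let $x,y$ be neighbors with $\pi(x)\le\pi(y)$. Since $K_\star(y,x)\ge1/(4d(y))$, equation (1) shows that

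$$c\le\frac{\pi(y)}{d(y)}\quad\text{and}\quad c\le\alpha\,\pi(x)K_\star(x,y)\qquad\Longrightarrow\qquad c\le\alpha\,Q_\star(x,y).\tag{4}$$

The first hypothesis holds for $c=Q_P(x,y)=\pi(y)P(y,x)$, by flatness at $y$. It also holds for any $c\le\pi(y)/(12TM)$, because $T\ge1/2$.

Define the set of *steep* neighbors

$$S_x=\{y\in\mathcal N(x):\pi(y)>\ell\pi(x)\}.$$

If $y\notin S_x$, flatness at $x$ gives $P(x,y)\le1/d(x)\le4K_\star(x,y)$, and so $Q_P(x,y)\le\alpha Q_\star(x,y)$. It remains to treat steep neighbors. The functions $F$ and $G$ are zero wherever they are not specified.

**Proof of Theorem 1.** Let $P=P_{\ell,L}$, let $h$ be its weighting function, and take $\alpha=4\Lambda$.

*Case 1: $d(x)<k$.* By (2) and the third term of (3),

$$P(x,y)\le1/r_x(y)\le4H_{d(x)}K_\star(x,y)\le\alpha K_\star(x,y).$$

Hence $Q_P(x,y)\le\alpha Q_\star(x,y)$ for $y\in S_x$, by (4).

*Case 2: $d(x)\ge k$ and $S_x\ne\emptyset$.* For $y\in S_x$ set

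$$F(x,y)=Q_P(x,y),\qquad G(x,y)=a(x)\frac{\pi(y)}{\pi(S_x)},\qquad\text{where } a(x)=\sum_{z\in S_x}Q_P(x,z).$$

Condition (ii) of Lemma 1 holds with equality. We have $h\ge\ell$ everywhere and $h(u)\le u$ for $u>\ell$. Therefore

$$F(x,y)\le\pi(x)K_h(x,y)\le\frac{\pi(y)}{\ell\,d(x)}\le\frac{\pi(y)}{12TM}.$$

Summing over $S_x$ gives $a(x)\le\pi(S_x)/(12TM)$, so $G$ obeys the same bound. This proves (iii).

Also $h(u)\ge u$ for $u\le\ell$. Clipping thus does not raise the weights on $S_x$ and does not lower the other weights. It follows that

$$a(x)\le\pi(x)K_h(x,S_x)\le\pi(x)\frac{\pi(S_x)}{\pi(\mathcal N(x))}.$$

By the second term of (3),

$$G(x,y)\le\pi(x)\frac{\pi(y)}{\pi(\mathcal N(x))}\le4\pi(x)K_\star(x,y).$$

Now (4) gives $G\le\alpha Q_\star$, which completes (i).

Lemma 1 yields $\mathcal E_P\le40\Lambda\,\mathcal E_\star$. The remaining claims follow from $k\le12T$ for $\ell\ge M$, and from $H_d\le1+\log d$. ∎

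**Proof of Theorem 2.** Let $k=\lceil12TM/\ell\rceil$ and $\alpha=4\phi(k)$. We have $\alpha\ge4$, since the summability condition forces $\phi(1)\ge1$. The last term of (3) gives

$$1/r_x(y)\le\alpha K_\star(x,y)\qquad\text{whenever }r_x(y)\le k.\tag{5}$$

By (2), (4) and (5), $Q_P(x,y)\le\alpha Q_\star(x,y)$ for every $y\in S_x$ of rank at most $k$.

The elements of $S_x$ have ranks $1,\dots,|S_x|$, so only states with $|S_x|>k$ remain. For such an $x$ and $y\in S_x$, set

$$F(x,y)=Q_P(x,y)\ \text{ if }r_x(y)>k,\qquad G(x,y)=\pi(x)/k\ \text{ if }r_x(y)\le k.$$

Then $\sum_yF(x,y)\le\pi(x)=\sum_yG(x,y)$, which is (ii). By (2), both functions are at most

$$\frac{\pi(x)}k\le\frac{\pi(y)}{\ell k}\le\frac{\pi(y)}{12TM},$$

which is (iii). Finally, $G(x,y)\le\pi(x)/r_x(y)$, so (4) and (5) give $G\le\alpha Q_\star$. Apply Lemma 1. ∎

**Proof of Proposition 1.** We use Theorem 4.5 of Jerison (2016), in the form stated by Chang and Zhou (2024, Appendix C). Let $P$ be an irreducible sampler with nonnegative eigenvalues. If $V\ge1$ and $\beta\in(0,1)$ satisfy $PV\le\beta V$ outside $x^*$, then $\|P^t(x,\cdot)-\pi\|_{\rm TV}\le2V(x)\beta^{t+1}$ for all $x$ and $t\ge0$.

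Let $P=P_\star^{\rm lazy}$, and let $g(x)$ be the neighbor of rank $1$. For $x\ne x^*$, equations (1) and (3) give

$$P(x,g(x))\ge\tfrac12\min\{1/8,\ R/(4M)\}=1/16=:\delta.$$

Consider functions $f\ge0$ with $f(x^*)=0$. Outside $x^*$, write $Pf=\delta\,f\circ g+Wf$, where $0\le W\le P$ and $W$ has row sums $1-\delta$. Put $q=\log(R/M)\ge2$ and $\|f\|^q=\sum_{x\ne x^*}\pi(x)f(x)^q$.

Each state has at most $M$ preimages under $g$, so $\|f\circ g\|^q\le(M/R)\|f\|^q$. Hölder's inequality gives $(Wf)^q\le(1-\delta)^{q-1}P(f^q)$, and stationarity then gives $\|Wf\|\le(1-\delta)^{1/2}\|f\|$. Hence

$$\|Pf\|\le\{\delta/e+(1-\delta)^{1/2}\}\|f\|\le(1-\delta/8)\|f\|.$$

Let $\sigma\ge0$ be the hitting time of $x^*$. Iterating the last bound for the chain killed at $x^*$, starting from the indicator of $\mathcal X\setminus\{x^*\}$, gives

$$\mathbb P_x(\sigma>t)\le\pi(x)^{-1/q}(1-\delta/8)^t.$$

Take $\beta=1-\delta/16$ and $V(x)=\mathbb E_x\beta^{-\sigma}$. Then $PV=\beta V$ outside $x^*$, and

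$$V(x)=1+(\beta^{-1}-1)\sum_{t\ge0}\beta^{-t}\,\mathbb P_x(\sigma>t)\le1+\pi(x)^{-1/q}.$$

The total variation distance at time $t$ is therefore at most $4\pi_{\min}^{-1/q}e^{-(t+1)/256}$. ∎

## B Layered targets and proofs of Theorems 4 and 5

### B.1 Two elementary bounds

From now on $\pi$ denotes unnormalized weights, and $\operatorname{Var}_\pi(f)=\min_c\sum_x\pi(x)(f(x)-c)^2$. This convention does not change $T(P)$. Taking $f$ to be the indicator of a set $S$ gives

$$T(P)\ge\frac{\pi(S)\pi(S^c)}{\pi(\mathcal X)\,Q_P(S,S^c)}\ge\frac{\min\{\pi(S),\pi(S^c)\}}{2\,Q_P(S,S^c)}.\tag{6}$$

A *link* is a nonempty set $E$ of edges forming a biregular bipartite graph between two sets of states. It has *capacity at least $c$* if each of its edges has flow at least $c/|E|$.

Consider edge-disjoint links $E_1,\dots,E_q$ joining sets $U_0,\dots,U_q$ in sequence, with capacities at least $c_1,\dots,c_q$. Draw $Z_0$ uniformly from $U_0$ and follow a uniformly chosen incident edge of each link in turn. By biregularity, the $i$-th edge is uniform on $E_i$ and its endpoint $Z_i$ is uniform on $U_i$. The Cauchy–Schwarz inequality gives

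$$\mathbb E(f(Z_0)-f(Z_q))^2\le\Big(\sum_{i=1}^q\frac1{c_i}\Big)\sum_{\{x,y\}\in E_1\cup\dots\cup E_q}Q_P(x,y)(f(x)-f(y))^2.\tag{7}$$

### B.2 The construction

We join a base to a heavy hub by several arms, and block one arm at its far end. The mass of that arm must then leave mainly through the base. From the base, a local rule cannot see which arm is blocked.

Fix a range $s$ and put $m=2s+1$. Let $n$ be a multiple of $4^J$, and let $d_i=2^i$ for $0\le i\le J$, so that $\sum_id_i\le n$. Choose divisors $n_0=n,n_1,\dots,n_J$ of $n$ and weights $u_0>\dots>u_J$ such that

$$d_i\le n_i,\qquad t_i:=\frac{d_iu_i}{n_i}\ge1,\qquad \frac{u_i}{n_i}\le\frac{u_0}n.\tag{8}$$

These conditions imply $1\le t_i\le u_i$ and $nt_i\le d_iu_0$. The states are arranged in the following layers.

- The base $B$ has $n$ states of weight $1$.
- The hub $O$ is a clique of $n$ states of weight $u_0$.
- For $0\le i\le J$, arm $i$ has layers $A_i^1,\dots,A_i^m$. Its odd layers have $nd_i/n_i$ states of weight $u_i$, and its even layers have $n$ states of weight $t_i$. Each of these layers has mass $nt_i$.

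Consecutive layers of $B,A_i^1,\dots,A_i^m,O$ are linked by $n/n_i$ disjoint complete bipartite graphs. Each of these has $d_i$ states in the odd layer and $n_i$ states in the other layer. The maximum degree is $M=2n$, attained in the odd layers of arm $0$.

For $1\le j\le J$, obtain $\pi_j$ by dividing the weights in $A_j^m$ by $Jt_j$. That layer then has mass $n/J$.

**Lemma 2.** (a) Every sampler for $\pi_j$ has relaxation time at least $t_j/4$. If a local rule of range $s$ assigns $P_j'$ to $\pi_j$, then $\sum_{j=1}^Jt_j/T(P_j')\le4$.

(b) Let $h$ be nondecreasing and constant on $(0,u_0/u_J]$, and suppose $\sum_id_ih(u_i)\le3d_jh(u_j)$. Then $T(P_h)\le32m^2t_j$ for the target $\pi_j$.

*Proof.* (a) Let $S=A_j^1\cup\dots\cup A_j^{m-1}$. Both $S$ and $O\subset S^c$ have mass at least $nt_j$. For a sampler $P$, put $p_j=n^{-1}\sum_{x\in B}P(x,A_j^1)$. Edges leaving $S$ end in $B$ or $A_j^m$, so reversibility gives $Q_P(S,S^c)\le np_j+n/J$. By (6),

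$$t_j/T(P)\le2(p_j+1/J)\le4.$$

The modified layers are at distance $m>s$ from $B$. The rows of $P_j'$ indexed by $B$ therefore do not depend on $j$. Hence the corresponding numbers $p_j$ sum to at most $1$, and summing the first inequality over $j$ proves the claim.

(b) We first bound the proposal probabilities.

- A state of $B$ proposes $A_j^1$ with probability at least $1/3$. By monotonicity, it proposes $A_{j-1}^1$ with probability at least $1/6$.
- States of $O$ and of the unmodified odd layers see only ratios at most $u_0/u_J$, so they propose uniformly.
- States of the even layers other than $A_j^{m-1}$ have neighbors of equal weight, so they also propose uniformly.
- By monotonicity, states of $A_j^{m-1}$ propose $A_j^{m-2}$, and states of $A_j^m$ propose $O$, with probability at least $1/2$.

By (1), every link inside arm $i$ has capacity at least $nt_i/2$, except possibly the link between $A_j^{m-1}$ and $A_j^m$. The link between $A_i^m$ and $O$ has capacity at least

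$$\tfrac12\min\{\pi_j(A_i^m),\ d_iu_0\}=\tfrac12\pi_j(A_i^m).$$

The links from $B$ to $A_j^1$ and to $A_{j-1}^1$ have capacity at least $n/6$. Each edge inside $O$ has flow at least $u_0/(2n)$.

Fix $f$ and write $\mathcal E=\mathcal E_{P_h}(f)$. For each layer $U\ne O$ we choose a sequence of links leading to $O$. Let $\Delta_U$ be $\pi_j(U)$ times the left side of (7) for this sequence.

For $A_j^m$ and the layers of arms $i\ne j$, go directly along the arm. Each such $\Delta_U$ is at most $2m$ times the part of $\mathcal E$ carried by that arm and its link to $O$. These terms sum to at most $2m^2\mathcal E$.

For the remaining $m$ layers $B,A_j^1,\dots,A_j^{m-1}$, go back to $B$ and then along arm $j-1$. This uses at most $2m$ links, each of capacity at least $n/6$. Each of these layers has mass at most $nt_j$, so these terms sum to at most $12m^2t_j\mathcal E$.

Let $v$ be the variance of $f$ under the uniform distribution on $O$. Then

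$$v=n^{-2}\sum_{\{x,y\}\subset O}(f(x)-f(y))^2\le\frac{2\mathcal E}{nu_0}.$$

The total mass is at most $n+nu_0+m\sum_id_iu_0\le(m+2)nu_0$. Centering $f$ at its mean on $O$, we obtain

$$\operatorname{Var}_{\pi_j}(f)\le2\sum_U\Delta_U+2\pi_j(\mathcal X)\,v\le\{4m^2+24m^2t_j+4(m+2)\}\,\mathcal E\le32m^2t_j\,\mathcal E.\qquad∎$$

### B.3 Proofs

**Proof of Theorem 4.** Let $n=M/2$. In both parts we will have $u_i=u_04^{-i}$ and $4^J\le\ell<u_J$, where $\ell=M$ in part (a). For the target $\pi_j$, take $L=u_j$. The clipped function $h$ is constant on $(0,4^J]$, and

$$\sum_id_ih(u_i)=u_j\sum_{i\le j}2^i+u_j\sum_{i>j}2^i4^{j-i}\le3d_ju_j.$$

Lemma 2 therefore gives $t_j/4\le T(P_{\ell,L})\le32m^2t_j$ for every $j$, and $T(P_j')\ge Jt_j/4$ for some $j$.

For (a), take $n_i=n$ and $u_i=2M4^{J-i}$. Then (8) holds, and $t_j=2^{2J+2-j}\in[2^{J+2},2^{2J+1}]$.

For (b), take $n_i=n2^{-i}$ and $u_i=n4^{-i}$. Then (8) holds with $t_i=1$. Both claims follow, since $C_s=128m^2$. ∎

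**Proof of Theorem 5.** Assume (ii). By Cauchy condensation, $c=\sum_{r\ge1}1/(r\psi(r/14))$ is finite. Use $\phi(r)=c\,\psi(r/14)$ in (3). Since $T\ge1/2$, we have $\lceil12T\rceil\le14T$. Theorem 2 then gives $T(P_\star)\le40c\,T\psi(T)$.

Conversely, assume (i) for a rule of range $s$. For any $J$, use the construction with $n=n_i=4^J$ and $u_i=M(1+2^{-i})$. Then (8) holds with $t_i=2^{i+1}+2\le2^{i+2}$.

For the target $\pi_j$, let $h$ equal $1$ on $(0,u_j)$ and $n$ on $[u_j,\infty)$. Since $u_j>M$, we have $P_h\in\mathcal P_M$. Moreover $u_0/u_J\le2$ and

$$\sum_id_ih(u_i)\le2d_jn+n\le3d_jh(u_j).$$

By (i) and Lemma 2(b), $T(P_j')\le32Cm^2t_j\,\psi(128m^22^j)$. Lemma 2(a) now yields

$$\sum_{j=1}^J\frac1{\psi(128m^22^j)}\le128Cm^2.$$

As $J$ is arbitrary and $\psi$ is nondecreasing, (ii) follows. ∎

## C Proofs of Theorems 6 and 7

**Proof of Theorem 6.** Let the rule have range $s$. Join two states $x_0$ and $o$ by $M$ internally disjoint paths, each with $s+1$ interior states. Let $y_i$ be the neighbor of $x_0$ on path $i$.

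Fix $\theta>1$ and let $\lambda\to\infty$; implied constants may depend on $M$, $s$ and $\theta$. Give weight $1$ to $x_0$, weight $\lambda$ to $o$, and weight $\lambda\theta^{-i}$ to each interior state of path $i$. Obtain $\pi_j$ by changing the weight of $z$, the neighbor of $o$ on path $j$, to $1/\lambda$.

Let $U$ consist of the other interior states of path $j$. Let $W$ consist of $o$ and the interior states of the remaining paths. Both sets are connected. Their masses are $\lambda a$ and $\lambda b$, where $a,b>0$ do not depend on $\lambda$. Put $\mu_j=ab/(a+b)$.

*The local rule.* The row of $P_j'$ at $x_0$ does not depend on $j$. Write $p_i$ for its entry at $y_i$, so that $\sum_ip_i\le1$. The first inequality in (6), with $S=U$, gives

$$T(P_j')\ge\frac{\lambda\mu_j}{p_j+1/\lambda}.\tag{9}$$

*The clipped sampler.* Take $L=\lambda\theta^{-j}$, which exceeds $M^2$ for large $\lambda$. For large $\lambda$, the state $x_0$ proposes $y_j$ with probability

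$$\kappa_j=\Big(j+\sum_{i=1}^{M-j}\theta^{-i}\Big)^{-1}\in(0,1).$$

States of $U\cup W$ see only ratios at most $\theta^M$, so they propose every neighbor with probability at least $\theta^{-M}/M$. Edges inside $U$ or $W$ therefore have flow of order $\lambda$. For the same reason, all proposals from $x_0$ and $z$ are accepted when $\lambda$ is large.

Suppose $\mathcal E_{P_{M,L}}(f)=1$. Then $f$ varies by $O(\lambda^{-1/2})$ on each of $U$ and $W$. Let $f_U=f(y_j)$, and let $f_W$ be the average of $f(y_i)$ over $i\ne j$, weighted by the proposal probabilities at $x_0$. By Jensen's inequality on the edges at $x_0$,

$$1\ge\kappa_j(f(x_0)-f_U)^2+(1-\kappa_j)(f(x_0)-f_W)^2\ge\kappa_j(1-\kappa_j)(f_U-f_W)^2.$$

The state $z$ proposes $o$ with probability at least $1/2$, so $\lambda^{-1}(f(z)-f(o))^2\le2$.

Center $f$ at $(af_U+bf_W)/(a+b)$. The states $x_0$ and $z$ contribute $O(1)$ to the variance bound, and hence

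$$\operatorname{Var}_{\pi_j}(f)\le\lambda\mu_j(f_U-f_W)^2+O(\lambda^{1/2}).$$

It follows that

$$T(P_{M,L})\le(1+o(1))\,\frac{\lambda\mu_j}{\kappa_j(1-\kappa_j)}.\tag{10}$$

By (9) and (10), the largest ratio $T(P_j')/T(P_{M,L})$ over $j$ is at least

$$(1-o(1))\max_j\frac{\kappa_j(1-\kappa_j)}{p_j+1/\lambda}\ge(1-o(1))\sum_{j=1}^M\kappa_j(1-\kappa_j).$$

As $\theta\to\infty$, the sum tends to $H_M-\sum_{j\le M}j^{-2}>H_M-2$. Choose $\theta$ large, and then $\lambda$ large. ∎

**Proof of Theorem 7.** Let $n=M-1$ and $k=\lceil\log_2n\rceil$, and fix $2\ge v_0>\dots>v_k\ge1$. Put $n_0=1$ and $n_i=n$ for $1\le i\le k$.

For $0\le i\le k$, branch $i$ consists of three sets $A_i,B_i,C_i$ of $n_i$ states each, and a state $o_i$. Join $A_i$ to $B_i$ completely, $B_i$ to $C_i$ by a perfect matching, and every state of $C_i$ to $o_i$. Join every $o_i$ to one further state $o$ of weight $2n(k+1)$. The maximum degree is $n+1=M$. The weights of the states in each branch are as follows.

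| | $A_i$ | $B_i$ | $C_i$ | $o_i$ |
|---|---|---|---|---|
| $i=0$ | $v_0$ | $1$ | $v_k$ | $2$ |
| $1\le i\le k$ | $v_i$ | $1$ | $v_{i-1}$ | $2n$ |

*Lower bound for $P_h$.* Apply (6) to $S=A_i\cup B_i$. This set and its complement both have mass at least $2n_i$. The flow out of $S$ is at most $n_i$ times the probability that a state of $B_i$ proposes its partner in $C_i$. Hence

$$T(P_h)\ge\frac{h(v_0)}{h(v_k)},\qquad T(P_h)\ge\frac{n\,h(v_i)}{h(v_{i-1})}\quad(1\le i\le k).$$

Multiplying these $k+1$ inequalities gives $T(P_h)^{k+1}\ge n^k$. Thus $T(P_h)\ge n\cdot n^{-1/(k+1)}\ge n/2$.

*Upper bound for $P_\star$.* The proposal (3) gives every neighbor probability at least $1/(4d(x))$, and the neighbor of rank $1$ probability at least $1/8$. For $i\ge1$, a state of $B_i$ ranks its partner in $C_i$ first. Every $o_i$ ranks $o$ first. The states of $B_0$ and of each $C_i$ have degree $2$. By (1):

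- each edge between $A_i$ and $B_i$ has flow at least $1/(8n_i)$;
- each edge between $B_i$ and $C_i$, or between $C_i$ and $o_i$, has flow at least $1/8$;
- the edge between $o_i$ and $o$ has flow at least $n_i/4$.

So the four links of branch $i$ have capacity at least $n_i/8$, and its four layers have mass at most $2n_i$ each. By (7), the sum of $\pi(x)(f(x)-f(o))^2$ over branch $i$ is at most $4\cdot2n_i\cdot32/n_i=256$ times the part of $\mathcal E_\star(f)$ carried by those links. The branches are edge-disjoint, so $\operatorname{Var}_\pi(f)\le256\,\mathcal E_\star(f)$. ∎

## References

Baker, J. E. (1985). Adaptive selection methods for genetic algorithms. *Proceedings of the First International Conference on Genetic Algorithms*.

Boettcher, S. and Percus, A. G. (2001). Optimization with extremal dynamics. *Physical Review Letters* 86.

Caracciolo, S., Pelissetto, A. and Sokal, A. D. (1990). Nonlocal Monte Carlo algorithm for self-avoiding walks with fixed endpoints. *Journal of Statistical Physics* 60.

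Chang, H. and Zhou, Q. (2024). Dimension-free relaxation times of informed MCMC samplers on discrete spaces. arXiv:2404.03867.

Diaconis, P. and Saloff-Coste, L. (1993). Comparison theorems for reversible Markov chains. *Annals of Applied Probability* 3.

Elias, P. (1975). Universal codeword sets and representations of the integers. *IEEE Transactions on Information Theory* 21.

Grazzi, S., Livingstone, S. and Riou-Durand, L. (2026). On randomized step sizes in Metropolis–Hastings algorithms. arXiv:2601.19710.

Hesterberg, T. (1995). Weighted average importance sampling and defensive mixture distributions. *Technometrics* 37.

Jerison, D. (2016). *The drift and minorization method for reversible Markov chains*. PhD thesis, Stanford University.

Livingstone, S. and Zanella, G. (2022). The Barker proposal: combining robustness and efficiency in gradient-based MCMC. *Journal of the Royal Statistical Society, Series B* 84.

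Luby, M., Sinclair, A. and Zuckerman, D. (1993). Optimal speedup of Las Vegas algorithms. *Information Processing Letters* 47.

Peskun, P. H. (1973). Optimum Monte-Carlo sampling using Markov chains. *Biometrika* 60.

Sansone, E. (2022). LSB: Local self-balancing MCMC in discrete spaces. *International Conference on Machine Learning*. arXiv:2109.03867.

Wyner, A. D. (1972). An upper bound on the entropy series. *Information and Control* 20.

Zanella, G. (2020). Informed proposals for local MCMC in discrete spaces. *Journal of the American Statistical Association* 115.

Zhou, Q., Yang, J., Vats, D., Roberts, G. O. and Rosenthal, J. S. (2022). Dimension-free mixing for high-dimensional Bayesian variable selection. *Journal of the Royal Statistical Society, Series B* 84.
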